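# CONSISTENT ESTIMATION OF THE P-TH PARTIAL DERIVATIVE OF A REGRESSION FUNCTION: HOW SMOOTH MUST THE DENSITY OF THE REGRESSORS BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider two or more stochastic regressors whose unknown density is continuous and positive on a cube. The regression function is smooth in one regressor and merely continuous in the others. We determine exactly how much Hölder smoothness $\beta$ of the density, in that regressor, is needed for the $p$-th partial derivative at an interior point to have a consistent estimator. For errors with zero conditional mean and bounded conditional variance, the condition is $\beta\ge p$. If the errors are also independent of the regressors, with unknown law, continuity of the density suffices for $p=1,2$. For $p\ge3$ the condition is then $\beta>p-2$ if the regression function has at least $p+1$ continuous derivatives in the chosen regressor, and $\beta\ge p$ if only $p$ are assumed. All the counterexamples have bounded responses.

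## 1. INTRODUCTION

Suppose that we observe $n$ independent copies of $(Y,X)$, where $X$ has an unknown density $f$ on $S=[-1,1]^d$, $d\ge2$, and

$$Y=r(X)+u,\qquad E(u\mid X)=0. \tag{1.1}$$

Write $x=(t,z)$, with $t$ the regressor of interest, and let a superscript $(k)$ denote the $k$-th derivative in $t$. For $p\ge1$, Ahmad and Ullah (1989) estimate $r^{(p)}$ by the central difference

$$r_n^{(p)}(x)=(2h)^{-p}\sum_{\ell=0}^p(-1)^\ell\binom p\ell r_n\big(t+(p-2\ell)h,\,z\big) \tag{1.2}$$

of the Nadaraya–Watson estimator $r_n=g_n/f_n$, where

$$g_n(x)=\frac1{nh^d}\sum_{i=1}^n Y_iK\Big(\frac{X_i-x}h\Big),\qquad f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big). \tag{1.3}$$

Their pointwise consistency theorems assume that $f$ and $r$ are continuous and have $p+1$ partial derivatives. In line with their notation, we read these as derivatives in $t$, so that only continuity is available in $z$. Their uniform weak consistency theorem asks for $p$ derivatives of $r$. They describe $u$ both as having conditional mean zero and as being independent of $X$.

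We ask how far the condition on $f$ can be weakened when *any* estimator is allowed. Let $f$ be continuous, positive and $\beta$-Hölder in $t$, and let $r$ have $q$ continuous derivatives in $t$. Under the conditions of Section 2, a consistent estimator of $r^{(p)}$ at an interior point exists exactly in the following cases.

| | $E(u\mid X)=0$, $q\ge p$ | $u$ independent of $X$, $q=p$ | $u$ independent of $X$, $q\ge p+1$ |
|---|---|---|---|
| $p=1,2$ | $\beta\ge p$ | always | always |
| $p\ge3$ | $\beta\ge p$ | $\beta\ge p$ | $\beta>p-2$ |

Without independence, one of the $p+1$ derivatives of $f$ can be dropped, and no estimator can dispense with more. With independence, slopes and curvatures can be estimated under every continuous positive density, but third derivatives cannot. The negative results concern ordinary consistency at each fixed law, with no uniformity required, and the derivative is identified throughout.

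The thresholds arise as follows. A finite sample does not resolve the fine dependence on $z$, so it sees a mixture of the curves $r(\cdot,z)$ with weights $f(\cdot,z)$. The mean of this mixture may be as rough as the weights. If the errors are independent, a mixture can be mistaken for another member of the model only when it is a location family in $t$. We show that the location then gains almost two derivatives over the weights, provided that the curves are smooth enough. A construction from plane curves of constant width shows that no more can be gained.

Earlier work points in two directions. The regression function itself can be estimated consistently under any design (Stone, 1977). When $r$ is smooth in all regressors jointly, local polynomial fitting needs no derivative of $f$ (Stone, 1980; Fan, 1992). On the other hand, Robins et al. (2009) and Kennedy et al. (2024) derive minimax lower bounds from correlated perturbations of two nuisance functions, and Aronow and Lopatto (2026) and Hou and Li (2026) show that a rough design slows the estimation of variances and treatment effects. Those results concern rates over Hölder balls, where consistent estimators exist.

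The closest impossibility results are for conditional independence testing; see Shah and Peters (2020), Boeken et al. (2026) and Sutherland (2026). We borrow from this literature the device of hiding a variable in the fine structure of $z$. Accumulating perturbations to defeat an estimator at one fixed law is also classical (for example, Devroye, 1983). Our estimator for independent errors follows the topological approach of Le Cam and Schwartz (1960) and Dembo and Peres (1994), and its use of support endpoints resembles identification at infinity (Chamberlain, 1986). The first column of the table follows from such known devices and a short bias calculation. Our main contribution is the other two columns, which rest on Lemmas 1 to 3. To our knowledge, none of these thresholds has been obtained before.

Section 2 states the results and Section 3 proves them.

## 2. RESULTS

For a function $g$ of $t$, let $\|g\|_0=\sup|g|$. For $\beta=k+a$, with $k\ge0$ an integer and $0<a\le1$, let

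$$\|g\|_\beta=\sum_{j=0}^k\sup|g^{(j)}|+\sup_{t\ne t'}\frac{|g^{(k)}(t)-g^{(k)}(t')|}{|t-t'|^a}. \tag{2.1}$$

If $g$ has further arguments, we take the supremum over them. These norms therefore measure smoothness in $t$ only.

Fix $\beta\ge0$ and $q\in\{p,p+1,\dots,\infty\}$. We use the following conditions.

1. $f$ is continuous and positive on $S$, and $\|f\|_\beta<\infty$.
2. $r^{(k)}$ exists and is continuous on $S$ for every integer $0\le k\le q$.
3. $E(u^2\mid X)$ is bounded.
4. $u$ is independent of $X$.

Let $\mathcal M(\beta,q)$ be the set of laws (1.1) that satisfy conditions 1 to 3. Let $\mathcal I(\beta,q)$ be the subset that also satisfies condition 4. No bound on any norm is assumed known. Throughout, $x_0=(t_0,z_0)$ is a fixed interior point of $S$. An estimator $\theta_n$ is *consistent* at a law if $\theta_n\to r^{(p)}(x_0)$ in probability under that law.

**Theorem 1 (Weak Pointwise Consistency).** *Let $K$ be a bounded probability density with compact support, and let $h\to0$ and $nh^{d+2p}\to\infty$. If $\beta\ge p$, then $r_n^{(p)}(x_0)$ is consistent at every law in $\mathcal M(\beta,q)$.*

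**Theorem 2 (Uniform Strong Consistency under Independence).** *Let $B=[-b,b]\times[-1,1]^{d-1}$, with $0<b<1$. Suppose that one of the following holds:*

*(a) $p\le2$;*

*(b) $q\ge p+1$ and $\beta>p-2$;*

*(c) $\beta\ge p$.*

*Then there is an estimator $\theta_n(\cdot)$ such that $\sup_B|\theta_n-r^{(p)}|\to0$ w.p.1 under every law in $\mathcal I(\beta,q)$.*

The estimator in Theorem 2 establishes existence. We claim no rate or practical algorithm for it.

We turn to the lower bounds. Call a law *smooth* if $f,r\in C^\infty(S)$, $f>0$ and $|Y|\le3$. Say that $\theta_n$ *diverges* at a law if $|\theta_n|\to\infty$ in probability along some subsequence.

**Theorem 3 (Impossibility without Independence).** *Let $\beta<p$, and let $\theta_n$ be consistent at every smooth law with $Y\in\{-1,1\}$. Then $\theta_n$ diverges at some law in $\mathcal M(\beta,\infty)$ for which $Y\in\{-1,1\}$ and $r$ does not depend on $t$.*

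**Theorem 4 (Impossibility under Independence).** *Let $p\ge3$, and let $\theta_n$ be consistent at every smooth law that satisfies condition 4. Then:*

*(i) $\theta_n$ diverges at some law in $\mathcal I(p-2,\infty)$ for which $r(t,z)=a_1(z)\cos t+a_2(z)\sin t$, with $a_1,a_2$ continuous;*

*(ii) for every $\beta<p$, $\theta_n$ diverges at some law in $\mathcal I(\beta,p)$.*

*In both cases the law can be chosen so that $|Y|\le3$ and $u$ has a $C^\infty$ density.*

Together these give the table.

**Theorem 5 (Exact Thresholds).** *An estimator consistent throughout $\mathcal M(\beta,q)$ exists if and only if $\beta\ge p$. An estimator consistent throughout $\mathcal I(\beta,q)$ exists if and only if one of (a), (b), (c) holds.*

## 3. PROOFS

We first establish four lemmas. The first is the basis of Theorem 2, and the other three give the lower bounds. The letter $C$ denotes constants that may change from line to line, and $\mathrm i=\sqrt{-1}$.

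**Lemma 1 (Weak Limits).** *Let $q$ be finite and assume (a), (b) or (c). Let $P_j\to P$ weakly, with all these laws in $\mathcal I(\beta,q)$. Suppose that their densities and regression functions satisfy*

$$f_j\ge1/L,\qquad \|f_j\|_\beta\le L,\qquad\|r_j-g\|_q\le\varepsilon$$

*for some polynomial $g$. Then the regression function $r$ of $P$ satisfies $\sup_B|r^{(p)}-g^{(p)}|\le C(L)\varepsilon$, where $C(L)$ depends only on $L,p,q,\beta,b$.*

*Proof.* Replacing $Y$ by $(Y-g(X))/\varepsilon$, we may take $g=0$ and $\varepsilon=1$. Fix $z$ and put $m(t)=r(t,z)$.

*Step 1: a mixture identity.* Let $\mathcal K$ be the set of pairs $(F,Q)$ of functions on $[-1,1]$ with $F\ge1/L$, $\|F\|_\beta\le L$ and $\|Q\|_q\le1$. We use uniform convergence for both components, except that for $\beta=0$ we regard $F$ as an element of $L^\infty$ with the weak-star topology. Then $\mathcal K$ is compact and metrizable. For continuous $w$ and complex $\lambda$, the map $(F,Q)\mapsto\int wFe^{\lambda Q}dt$ is continuous on $\mathcal K$.

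Let $\chi_l$ be continuous probability densities on $[-1,1]^{d-1}$ whose supports shrink to $z$. Let $\mu_{jl}$ be the law of $(f_j(\cdot,Z),r_j(\cdot,Z))$ when $Z$ has density $\chi_l$. Choose a limit point $\mu_l$ of $(\mu_{jl})_j$, and then a limit point $\mu$ of $(\mu_l)_l$. Define the entire functions

$$\alpha_w(\lambda)=\iint wFe^{\lambda Q}\,dt\,d\mu,\qquad \alpha_w^*(\lambda)=\int w(t)f(t,z)e^{\lambda m(t)}dt .$$

Let $\phi_j$ and $\phi$ be the characteristic functions of the errors. Independence and weak convergence give, for real $\xi$,

$$\phi_j(\xi)\iint wFe^{\mathrm i\xi Q}dt\,d\mu_{jl}\longrightarrow\phi(\xi)\int_S w\chi_lfe^{\mathrm i\xi r}dx\qquad(j\to\infty).$$

Use this for $w$ and for the constant function $1$, cross-multiply, and pass to the limit in $j$ and then in $l$. We obtain $\alpha_w\alpha_1^*=\alpha_1\alpha_w^*$ at $\lambda=\mathrm i\xi$ whenever $\phi(\xi)\ne0$. This includes all small $\xi$, so the identity holds for every $\lambda$. Thus, for real $\lambda$,

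$$\alpha_w(\lambda)=c(\lambda)\alpha_w^*(\lambda), \tag{3.1}$$

where $c(\lambda)>0$ does not depend on $w$.

*Step 2: case (a).* Let $w\ge0$ concentrate at $t$ in (3.1). Since $1/L\le F\le L$,

$$L^{-1}\int e^{\lambda Q(t)}d\mu\le c(\lambda)f(t,z)e^{\lambda m(t)}\le L\int e^{\lambda Q(t)}d\mu .$$

Take logarithms, divide by $\lambda$ and let $\lambda\to\pm\infty$. It follows that $\max Q(t)-m(t)$ and $\min Q(t)-m(t)$ are constant in $t$, the extrema being taken over the support of $\mu$. Hence $|m'|\le1$. If $p\ge2$, the maximum shows that $m+t^2/2$ is convex, and the minimum shows that $m-t^2/2$ is concave. Hence

$$|m''|\le1. \tag{3.2}$$

*Step 3: case (c).* From now on $p\ge3$, so $\beta>0$ and (3.1) holds pointwise in $t$. Divide it by its value at $\lambda=0$, and rename $F/\int F\,d\mu$ as $F$. After enlarging $L$ by an amount depending only on $L$ and $\beta$, we have

$$\int F(t)e^{\lambda Q(t)}d\mu=c(\lambda)e^{\lambda m(t)},\qquad c(0)=1. \tag{3.3}$$

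Differentiation at $\lambda=0$ shows that $m-\int FQ\,d\mu$ is constant. If $\beta\ge p$, then $\|FQ\|_p\le C$, which settles (c).

*Step 4: case (b).* We may assume that $p-2<\beta<p-1$. Fix $|t_1|\le b$ and $0<h\le1-b$, and take $\lambda=h^{-2}$. Let $E$ denote expectation under the probability measure proportional to $F(t_1)e^{\lambda Q(t_1)}d\mu$. For $|v|\le1$ put

$$\tilde F(v)=\frac{F(t_1+hv)}{F(t_1)},\qquad \tilde Q(v)=\frac{Q(t_1+hv)-Q(t_1)-Q'(t_1)hv}{h^2},\qquad \zeta=\frac{Q'(t_1)-m'(t_1)}h,$$

and define $\tilde m$ in the same way as $\tilde Q$. Then (3.3) becomes

$$e^{\tilde m(v)}=E\big[\tilde F(v)e^{\zeta v+\tilde Q(v)}\big]. \tag{3.4}$$

We have $\tilde F\ge L^{-2}$ and $|\tilde Q|\le1/2$, and (3.2) gives $|\tilde m|\le1/2$. Taking $v=\pm1$ therefore yields $Ee^{|\zeta|}\le2eL^2$.

Let $P_1$ and $P_2$ be the Taylor polynomials at $0$ of $\tilde F$ and $\tilde Q$, of degrees $p-2$ and $p$. Their coefficients are bounded by $C$, and

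$$|\tilde F-P_1|\le C|hv|^\beta,\qquad|\tilde Q-P_2|\le h^{-2}|hv|^{p+1}.$$

The function $\Phi(v)=E[P_1(v)e^{\zeta v+P_2(v)}]$ is holomorphic and bounded by $C$ in the complex unit disc, and $\Phi(0)=1$. So $|\Phi-1|\le1/2$ on a disc $|v|\le v_0$, with $v_0$ depending only on the permitted constants. On that disc $\log\Phi$ is holomorphic and bounded. For real $|v|\le v_0$, (3.4) gives

$$|\tilde m(v)-\log\Phi(v)|\le C\big(|hv|^\beta+h^{-2}|hv|^{p+1}\big).$$

Expand $\log\Phi$ in a Taylor series. For any integer $l>p$ and any $\delta\le v_0h/2$, we obtain a polynomial $R_\delta$ of degree less than $l$ with

$$\sup_{|t-t_1|\le\delta}|m-R_\delta|\le C_l\big(h^2(\delta/h)^l+h^2\delta^\beta+\delta^{p+1}\big).$$

Choose $\tau=(\beta+2-p)/3$, $h=\delta^{1-\tau}$ and $l=\lceil(p+1)/\tau\rceil$. The right side is then at most $C\delta^{p+\tau}$ for all $\delta$ up to a constant $\delta_0$.

We finish by telescoping, as in Campanato (1964). A polynomial $R$ of degree less than $l$ satisfies

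$$|R^{(p)}(t_1)|\le C\delta^{-p}\sup_{|t-t_1|\le\delta}|R|.$$

Applied to $R_\delta-R_{\delta/2}$, this gives $|R_\delta^{(p)}(t_1)-R_{\delta/2}^{(p)}(t_1)|\le C\delta^\tau$. Applied to $R_{\delta_0}-m(t_1)$, it gives $|R_{\delta_0}^{(p)}(t_1)|\le C$, because $|m'|\le1$. Applied to the difference between $R_\delta$ and the Taylor polynomial of $m$ of degree $p$, it gives $R_\delta^{(p)}(t_1)\to m^{(p)}(t_1)$. Summing over $\delta=2^{-j}\delta_0$, we get $|m^{(p)}(t_1)|\le C$. ∎

For the lower bounds we need mixtures that are exactly location families. Consider $C^\infty$ functions $m(t)$, $F(t,s)>0$ and $Q(t,s)$, with $t,s\in\mathbb R$ and $|m|\le1$. Call the triple a *mask* if

$$\int_0^{2\pi}F(t,s)\,G(Q(t,s))\,ds=\int_0^{2\pi}G(m(t)+\cos s)\,ds \tag{3.5}$$

for every $t$ and every continuous $G$. Call it a *weak mask* if (3.5) holds for affine $G$.

In the next two lemmas, $\chi$ is a fixed even $C^\infty$ function that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Given frequencies $N_j$, we write

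$$m_j(t)=\operatorname{Re}\big[(\mathrm iN_j)^{-p}e^{\mathrm iN_jt}\big],\qquad\text{so that}\quad m_j^{(p)}(0)=1,\quad |m_j^{(l)}|\le N_j^{l-p}.$$

**Lemma 2 (Masks from Curves of Constant Width).** *Let $p\ge3$ and $M,\varepsilon>0$. There is a mask with $m^{(p)}(0)\ge M$ and $\|F-1\|_{p-2}\le\varepsilon$ in which every $Q(\cdot,s)$ is a linear combination of $\cos t$ and $\sin t$ with amplitude at most $2$.*

*Proof.* Put $k=p-2$. Fix $a>0$ and an integer $H\ge M/a$. For a large odd integer $N$, let $N_j=3^jN$ and

$$m=a\sum_{j=1}^Hm_j,\qquad\rho=m+m''.$$

Then $m^{(p)}(0)\ge M$ and $m(t+\pi)=-m(t)$. With $y=t-s$, define

$$Q(t,s)=(1+m(s))\cos y+m'(s)\sin y .$$

Geometrically, $1+m$ is the support function of a curve of constant width $2$. The point of this curve with normal direction $s$ has projection $Q(t,s)$ on the direction $t$.

*The change of variable.* Direct calculation gives $\partial_sQ=(1+\rho(s))\sin y$ and $Q-m(t)=\cos y-\Delta$, where

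$$\Delta(t,s)=m(t)-m(s)\cos y-m'(s)\sin y=\int_s^t\rho(v)\sin(t-v)\,dv .$$

Let $w=\Delta/(1-\cos y)$. For $|y|<2\pi$,

$$w(t,s)=\int_0^1\rho(s+vy)\,\kappa(v,y)\,dv,\qquad \kappa(v,y)=\frac{y\sin((1-v)y)}{1-\cos y}. \tag{3.6}$$

The kernel $\kappa$ is smooth, and $\kappa(v,0)=2(1-v)$. By periodicity, $w$ is smooth everywhere and is $O(N^{-k})$.

Since $\Delta(t+\pi,s)=-\Delta(t,s)$, the function $w^*(t,s)=w(t+\pi,s)$ equals $-\Delta/(1+\cos y)$. Therefore

$$1-(Q-m(t))^2=W^2\sin^2y,\qquad W=\sqrt{(1+w)(1+w^*)}.$$

So there is a smooth angle $\varphi(t,s)$, uniformly close to $s-t$, with $\cos\varphi=Q-m(t)$ and $\sin\varphi=-W\sin y$. It increases by $2\pi$ when $s$ does. Differentiation in $s$ gives $\partial_s\varphi=(1+\rho(s))/W>0$.

Put $\chi_1(v)=v\chi(v)$ and $c=1/[k(k+1)(k+2)]$, and define

$$F=\frac{1+\rho(s)}W\Big(1-ca\sum_{j=1}^HN_j^{-1}m_j'''(t)\,\chi_1(N_j\sin\varphi)\Big). \tag{3.7}$$

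The first factor is $\partial_s\varphi$, and the sum is odd in $\varphi$. Changing variables from $s$ to $\varphi$ proves (3.5).

*The size of $F-1$.* The function $F$ has period $\pi$ in $t$, so we may assume that $|y|\le\pi/2$. Write $\mathcal O_l$ for a function whose $i$-th derivative in $t$ is uniformly $O(N^{i-l})$ for $0\le i\le k$. The constants here may depend on $a$ and $H$.

Both $\rho(s)$ and $w$ are $\mathcal O_k$, while $\Delta$ and hence $w^*$ are $\mathcal O_{k+1}$. Since $2k\ge k+1$, we have $1/W=1-w/2+\mathcal O_{k+1}$. Also $N_j^{-1}m_j'''=\mathcal O_k$.

The functions $\chi_1(N_j\sin\varphi)$ and $\chi_1(N_jy)$ vanish unless $|y|\le C/N$. In that range $N_jy=\mathcal O_0$ and $N_j\sin\varphi=-N_jy+\mathcal O_1$. Consequently

$$F-1=\rho(s)-\frac w2+ca\sum_jN_j^{-1}m_j'''(t)\,\chi_1(N_jy)+\mathcal O_{k+1}.$$

In particular, $F-1$ and its derivatives of order less than $k$ are $O(1/N)$. For the $k$-th derivative, (3.6) gives

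$$F^{(k)}=a\sum_j\operatorname{Re}\big[e^{\mathrm iN_js}\,\Omega(N_jy,y)\big]+O(1/N),$$

where

$$\Omega(\eta,y)=-\frac12\int_0^1v^ke^{\mathrm iv\eta}\kappa(v,y)\,dv+c\,\mathrm i^{1-k}\frac{d^k}{d\eta^k}\big(e^{\mathrm i\eta}\chi_1(\eta)\big).$$

Our choice of $c$ makes

$$\Omega(0,0)=-\frac1{(k+1)(k+2)}+ck=0.$$

Hence $|\Omega(\eta,y)|\le C_p|\eta|$ when $|y|\le|\eta|$. Integration by parts in $v$ and the compact support of $\chi_1$ also give $|\Omega(\eta,y)|\le C_p/|\eta|$. The $N_j$ grow geometrically, so $\sum_j|\Omega(N_jy,y)|\le C_p$, with a constant that does not depend on $H$.

Thus $\limsup_{N\to\infty}\|F-1\|_k\le C_pa$. Choose $a$ with $C_pa<\min(\varepsilon,1)$, then $H$, and finally $N$. ∎

**Lemma 3 (Masks with $p$ Bounded Derivatives).** *Let $p\ge3$, $\beta<p$ and $M,\varepsilon>0$. There is a mask with $m^{(p)}(0)\ge M$, $\|F-1\|_\beta\le\varepsilon$ and $\|Q\|_p\le C_p$, where $C_p$ depends only on $p$.*

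*Proof.* We may assume that $p-1<\beta<p$. Fix an integer $H\ge M$. Let $N_0=1$, $N_j\ge2N_{j-1}$ and $m=\sum_{j=1}^Hm_j$. Define

$$\psi_j^+(t,\varphi)=\frac1p\,m_j'(t)\cos\varphi\;\chi(N_j\sin\varphi),\qquad \psi_j^-(t,\varphi)=-m_j(t)\,\frac{1-\chi(N_{j-1}\sin\varphi)}{\sin\varphi}.$$

Put $\psi^\pm=\sum_j\psi_j^\pm$ and $\psi=\psi^++\psi^-$. Below, $o(1)$ and $O(1)$ refer to $N_1\to\infty$ with $H$ fixed, uniformly in the arguments and in the later frequencies.

Let $\partial^l$ denote any partial derivative of order $l$ in $(t,\varphi)$. Then

$$|\partial^l\psi_j^\pm|\le CN_j^{l+1-p},\qquad |\sin\varphi\;\partial^l\psi_j^\pm|\le CN_j^{l-p}. \tag{3.8}$$

Since $p\ge3$, all first derivatives are $o(1)$. The equation

$$\varphi+\psi(t,\varphi)=s-t \tag{3.9}$$

therefore defines a smooth function $\varphi(t,s)$. With subscripts $t$ and $\varphi$ denoting partial derivatives, set

$$Q=m(t)+\cos\varphi,\qquad F=\frac{1+\psi^+_\varphi}{1+\psi_\varphi}.$$

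For fixed $t$ we have $F\,ds=(1+\psi_\varphi^+)\,d\varphi$, and $\psi_\varphi^+$ is odd in $\varphi$. This proves (3.5).

*The size of $Q$.* Hold $s$ fixed. Then $\varphi'=-(1+\psi_t)/(1+\psi_\varphi)=-1+o(1)$. For $2\le l\le p$, differentiating (3.9) gives

$$(1+\psi_\varphi)\,\varphi^{(l)}=-\sum_{i=0}^l\binom li(\varphi')^i\,\partial_t^{l-i}\partial_\varphi^i\psi+R_l .$$

Each term of $R_l$ is the product of one factor $\partial^i\psi$, with $2\le i<l$, and derivatives of $\varphi$ of orders between $1$ and $l-1$. Write $D=\partial_t-\partial_\varphi$. Induction and (3.8) give $\varphi^{(l)}=o(1)$ for $2\le l\le p-2$, and

$$\varphi^{(p-1)}=-D^{p-1}\psi+o(1)=O(1),\qquad \sin\varphi\;\varphi^{(p)}=-\sin\varphi\;D^p\psi+o(1).$$

By the chain rule, and then by Leibniz's rule,

$$\begin{aligned}Q^{(p)}&=m^{(p)}+D^p\cos\varphi-p\cos\varphi\;D^{p-1}\psi+\sin\varphi\;D^p\psi+o(1)\\&=D^p\big(\cos\varphi+m+\psi\sin\varphi\big)+o(1).\end{aligned}$$

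Now $m+\psi\sin\varphi=\sum_jT_j$, where

$$T_j=m_j(t)\,\chi(N_{j-1}\sin\varphi)+\frac1{2p}\,m_j'(t)\sin2\varphi\;\chi(N_j\sin\varphi).$$

We always have $|D^pT_j|\le C_p$, and $D^pT_j=0$ if $N_{j-1}|\sin\varphi|>2$. If $N_j|\sin\varphi|<1$, both cutoffs equal $1$, and

$$D^pT_j=m_j^{(p)}(1-\cos2\varphi)+\frac1{2p}\,m_j^{(p+1)}\sin2\varphi+O(1/N_j).$$

This is at most $C_p(N_j|\sin\varphi|+1/N_j)$ in absolute value, and these bounds sum geometrically. For a given $\varphi$, at most three indices $j$ fall under neither of the two cases.

Hence $|Q^{(p)}|\le C_p$ for large $N_1$, with $C_p$ independent of $H$. Since $|Q|\le2$, interpolation bounds the intermediate derivatives as well.

*The size of $F-1$.* We have

$$F-1=-\sum_j\frac{\partial_\varphi\psi_j^-}{1+\psi_\varphi}.$$

The $j$-th term vanishes unless $\varphi$ lies in $U_j=\{|\sin\varphi|>1/N_{j-1}\}$. On $U_j$ we have $\psi=\tilde\psi$, where $\tilde\psi=\psi^-+\sum_{i<j}\psi_i^+$.

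The maps $\varphi\mapsto\varphi+\psi$ and $\varphi\mapsto\varphi+\tilde\psi$ are increasing bijections that agree on $U_j$. So the $j$-th term is unchanged if we replace $\psi$ by $\tilde\psi$ both in its denominator and in (3.9).

The Hölder norms of order $\beta$ of $\psi_i^-$ and $\partial_\varphi\psi_i^-$, taken jointly in $(t,\varphi)$, are at most $CN_{i-1}^2N_i^{\beta-p}$. We require this to be at most $1/H$ for every $i$. The corresponding norms of $\tilde\psi$ and $\tilde\psi_\varphi$ are then bounded in terms of $N_1,\dots,N_{j-1}$, independently of the later frequencies.

Repeated differentiation of $\varphi'=-(1+\tilde\psi_t)/(1+\tilde\psi_\varphi)$, whose denominator exceeds $1/2$, bounds $\|\varphi'\|_{\beta-1}$ in the same way. By the chain and product rules, the $j$-th term has norm $\|\cdot\|_\beta$ at most $\Gamma_jN_j^{\beta-p}$, where $\Gamma_j$ does not depend on $N_j,\dots,N_H$.

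Choosing $N_1,N_2,\dots,N_H$ successively large meets the requirement above and makes the norm of each term at most $\varepsilon/H$. ∎

**Lemma 4 (From Masks to Divergence).** *Suppose that for each finite integer $l\le q$ there is a constant $C_l$ such that, for all $M,\varepsilon>0$, some mask satisfies*

$$m^{(p)}(0)\ge M,\qquad\|F-1\|_\beta\le\varepsilon,\qquad\|Q\|_l\le C_l. \tag{3.10}$$

*Then any estimator consistent at all smooth laws with independent errors diverges at some law in $\mathcal I(\beta,q)$ with $|Y|\le3$ and a $C^\infty$ error density.*

*If the hypothesis holds with weak masks, then any estimator consistent at all smooth laws with $Y=\pm1$ diverges at some law in $\mathcal M(\beta,q)$ with $Y=\pm1$.*

*In both cases, $r$ is a uniformly convergent sum of functions $A\,Q(t-t_0,s(z))$, where $A$ is a constant, $s$ is smooth and $Q$ comes from one of the given masks.*

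*Proof.* Let $u_0$ have a symmetric $C^\infty$ density supported in $[-1,1]$. Let $\omega_1,\omega_2,\dots$ be uniform on $[0,2\pi]$, with all these variables independent of each other and of $X$. For $J\subset\{1,2,\dots\}$, let $P(f,r,J)$ be the law under which $X$ has density $f$ and

$$Y=r(X)+u_0+\sum_{j\in J}2^{-j}\cos\omega_j .$$

For weak masks, let $P(f,r,J)$ instead be the law with $Y=\pm1$ and $E(Y\mid X)=r(X)$, so that $J$ plays no role. In either case, the total variation distance between $P(f,r,J)$ and $P(\bar f,\bar r,\bar J)$ is at most

$$C\Big(\|f-\bar f\|_0+\|r-\bar r\|_0+\sum_{j\in J\triangle \bar J}2^{-j}\Big). \tag{3.11}$$

*One step.* Let $f>0$ and $r$ be $C^\infty$, with $\|r\|_0\le1/4$, and let $J$ be infinite. Fix an integer $k\ge1$ and $0<\eta\le1/4$, and put $l=\min(q,k)$. We claim that there are $C^\infty$ functions $\bar f>0$ and $\bar r$, a set $\bar J=J\setminus\{j\}$ and a sample size $n\ge k$ such that

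$$\|\bar f-f\|_\beta\le\eta,\qquad\|\bar r-r\|_l\le\eta,\qquad2^{-j}\le\eta, \tag{3.12}$$

and such that $\mathcal E=\{|\theta_n|>k\}$ has probability greater than $1-1/k$ under $\bar P=P(\bar f,\bar r,\bar J)$.

Choose $j\in J$ so that $A=2^{-j}$ satisfies $A\max(1,C_l)\le\eta$. Take a mask with $AM>|r^{(p)}(x_0)|+k+1$ and with $\varepsilon$ small, and translate it in $t$ by $t_0$. The law $P_*=P(f,r+Am,J)$ is smooth, and its target value exceeds $k+1$. By consistency, we can fix $n\ge k$ with $P_*^n(\mathcal E)>1-1/k$.

Divide $[-1,1]^{d-1}$ into $\nu^{d-1}$ equal cubes. The *core* of a cube is the concentric cube with a fraction $1-1/\nu$ of its volume. For each cube $c$, take a smooth function $\chi_c$ that is supported inside $c$ and equals $1$ on its core. Let $s(z)=\sum_cs_c\chi_c(z)$, where the $s_c$ are independent and uniform on $[0,2\pi]$. Put

$$\bar r=r+A\,Q(t,s(z)),\qquad \bar f=\frac{f\,F(t,s(z))}I,\qquad I=\int_S f\,F(t,s(z))\,dx .$$

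We have $|I-1|\le\varepsilon$. So (3.12) holds for every $\nu$ and every realization, provided that $\varepsilon$ was chosen small enough in terms of $\eta$ and $\|f\|_\beta$.

Let $\gamma(y;a)$ be the conditional density of $Y$ when the regression value is $a$ and the index set is $\bar J$. In the binary case, $\gamma(y;a)=(1+ya)/2$ is affine in $a$. Apply (3.5) with $G(v)=\gamma(y;r(x)+Av)$. It shows that, for $z$ in a core, the expectation over the $s_c$ of $I\bar f(x)\gamma(y;\bar r(x))$ is the density of $P_*$ at $(x,y)$.

Let $\mathcal D_\nu$ be the event that $Z_1,\dots,Z_n$ lie in distinct cores. By independence of the $s_c$,

$$E\big[I^n\bar P^n(\mathcal E)\big]\ge P_*^n(\mathcal E\cap\mathcal D_\nu)\longrightarrow P_*^n(\mathcal E)\qquad(\nu\to\infty).$$

The bounded variable $I$ is a sum of $\nu^{d-1}$ independent terms of size $O(\nu^{1-d})$, and (3.5) with $G=1$ gives $EI=1+O(1/\nu)$. Hence $E|I^n-1|\to0$. For large $\nu$, some realization therefore has $\bar P^n(\mathcal E)>1-1/k$, as claimed.

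*Iteration.* Start from $f=2^{-d}$, $r=0$ and $J=\{1,2,\dots\}$. Apply the step for $k=1,2,\dots$ with

$$\eta_k=\frac{2^{-k-d-2}}{\max(1,n_1,\dots,n_{k-1})},$$

where $n_k$ is the sample size produced at step $k$. By (3.12), the densities converge in $\|\cdot\|_\beta$ to a continuous positive density. The regression functions converge uniformly on $S$, together with their derivatives in $t$ of every finite order up to $q$. The index sets decrease to a limit.

The limiting law $P$ thus has the stated form. By (3.11), its $n_k$-fold product differs from that of the law at step $k$ by at most $Cn_k\sum_{i>k}\eta_i\le C2^{-k}$ in total variation. Hence $P(|\theta_{n_k}|>k)\to1$. ∎

The theorems now follow.

**Proof of Theorem 1.** Let $\bar r(t)=Eg_n(x)/Ef_n(x)$, where $x=(t,z_0)$ and $t$ ranges over a small fixed interval around $t_0$. For small $h$,

$$\bar r(t)-r(x)=\frac{\int K(v)f(x+hv)\,[r(x+hv)-r(x)]\,dv}{\int K(v)f(x+hv)\,dv}.$$

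By condition 2, the bracket tends to zero in $\|\cdot\|_p$, uniformly over the support of $K$. Since $\|f\|_p<\infty$ and $f$ is bounded away from zero, $\|\bar r-r(\cdot,z_0)\|_p\to0$.

The difference quotient in (1.2), applied to a function of finite norm $\|\cdot\|_p$, is an average of its $p$-th derivative over $[t_0-ph,t_0+ph]$. The quotient of $\bar r$ therefore tends to $r^{(p)}(x_0)$.

At each of the $p+1$ evaluation points, $f_n$ and $g_n$ have variances $O(1/(nh^d))$. So $r_n-\bar r=O_P((nh^d)^{-1/2})$ at those points. This contributes $O_P((nh^{d+2p})^{-1/2})=o_P(1)$ to (1.2). ∎

**Proof of Theorem 2.** The classes shrink as $q$ increases, so we may take $q$ finite. Polynomials with rational coefficients are dense, in $\|\cdot\|_q$, among the functions that satisfy condition 2. To see this, approximate $r^{(q)}$ and the functions $r^{(i)}(0,\cdot)$, $i<q$, uniformly, and integrate in $t$.

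For each $k\ge1$, list as $\mathcal C_{k1},\mathcal C_{k2},\dots$ the nonempty sets

$$\big\{P\in\mathcal I(\beta,q):\ f\ge1/L,\ \|f\|_\beta\le L,\ \|r-g\|_q\le2^{-k}/C(L)\big\},$$

where $L$ is a positive integer and $g$ is a rational polynomial. Let $g_{ki}$ be the polynomial attached to $\mathcal C_{ki}$. For each $k$, these sets cover $\mathcal I(\beta,q)$.

Metrize weak convergence by

$$\varrho(P,P')=\sum_{l\ge1}2^{-l}\Big|\int w_l\,d(P-P')\Big|,$$

where $(w_l)$ is a convergence-determining sequence of continuous functions bounded by $1$. Let $\hat P_n$ be the empirical law. Hoeffding's inequality for the terms with $l\le n$, together with the Borel–Cantelli lemma, shows that w.p.1 $\varrho(\hat P_n,P)\le n^{-1/4}$ for all large $n$.

Let $i_n(k)$ be the least $i\le n$ with $\varrho(\hat P_n,\mathcal C_{ki})\le n^{-1/4}$, or $1$ if there is none. Put $\theta_{nk}=g^{(p)}_{k,i_n(k)}$. With probability one, for every $k$, the index $i_n(k)$ is eventually the least $i$ such that $P$ lies in the weak closure of $\mathcal C_{ki}$. By Lemma 1, eventually

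$$\sup_B|\theta_{nk}-r^{(p)}|\le2^{-k}.$$

Let $k_n$ be the largest $k\le n$ such that $\sup_B|\theta_{n,l+1}-\theta_{nl}|\le2^{1-l}$ for all $l<k$, and set $\theta_n=\theta_{n,k_n}$. For each fixed $k$ we eventually have $k_n\ge k$, and then

$$\sup_B|\theta_n-r^{(p)}|\le2^{-k}+\sum_{l\ge k}2^{1-l}=5\cdot2^{-k}.$$

Since $k$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 3.** Take

$$m(t)=M\operatorname{Re}\big[(\mathrm iN)^{-p}e^{\mathrm iNt}\big],\qquad Q=\cos s,\qquad F=1+2m(t)\cos s .$$

For large $N$ this is a weak mask, with $m^{(p)}(0)=M$ and $\|Q\|_l\le1$ for all $l$. Moreover, $\|F-1\|_\beta\le CMN^{\beta-p}\to0$. Now apply Lemma 4. The resulting $r$ does not depend on $t$, because $Q$ does not. ∎

**Proof of Theorem 4.** Lemma 2 gives (3.10) with $\beta=p-2$ and $C_l=2(l+1)$ for every $l$. Lemma 4 with $q=\infty$ then gives divergence at a law in $\mathcal I(p-2,\infty)$. Its regression function is a uniformly convergent sum of linear combinations of $\cos t$ and $\sin t$ with coefficients continuous in $z$, so it has the same form. This proves (i). Part (ii) follows from Lemmas 3 and 4 with $q=p$. ∎

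**Proof of Theorem 5.** Sufficiency follows from Theorems 1 and 2, with $b>|t_0|$.

For necessity, note that every smooth law belongs to $\mathcal M(\beta,q)$, and to $\mathcal I(\beta,q)$ if its errors are independent. Theorem 3 therefore rules out $\beta<p$ for $\mathcal M(\beta,q)$.

If (a), (b) and (c) all fail, then $p\ge3$, and either $\beta\le p-2$, or $q=p$ and $\beta<p$. In the first case $\mathcal I(p-2,\infty)\subset\mathcal I(\beta,q)$, and Theorem 4(i) applies. In the second case Theorem 4(ii) applies. ∎

## REFERENCES

Ahmad, I. A. and A. Ullah (1989), Nonparametric estimation of the p-th derivative of a regression function: stochastic regressors case, Research Report 8903, Department of Economics, University of Western Ontario.

Aronow, P. M. and P. Lopatto (2026), Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Boeken, P., E. Skapinakis, K. Genin and J. M. Mooij (2026), Topological criteria for hypothesis testing with finite-precision measurements, arXiv:2601.13946.

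Campanato, S. (1964), Proprietà di una famiglia di spazi funzionali, *Annali della Scuola Normale Superiore di Pisa* 18, 137–160.

Chamberlain, G. (1986), Asymptotic efficiency in semi-parametric models with censoring, *Journal of Econometrics* 32, 189–218.

Dembo, A. and Y. Peres (1994), A topological criterion for hypothesis testing, *Annals of Statistics* 22, 106–117.

Devroye, L. (1983), On arbitrarily slow rates of global convergence in density estimation, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 62, 475–483.

Fan, J. (1992), Design-adaptive nonparametric regression, *Journal of the American Statistical Association* 87, 998–1004.

Hou, Y. and Z. Li (2026), Minimax rates for pointwise CATE estimation: the role of design smoothness, arXiv:2610.18623.

Kennedy, E. H., S. Balakrishnan, J. M. Robins and L. Wasserman (2024), Minimax rates for heterogeneous causal effect estimation, *Annals of Statistics* 52, 793–816.

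Le Cam, L. and L. Schwartz (1960), A necessary and sufficient condition for the existence of consistent estimates, *Annals of Mathematical Statistics* 31, 140–150.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009), Semiparametric minimax rates, *Electronic Journal of Statistics* 3, 1305–1321.

Shah, R. D. and J. Peters (2020), The hardness of conditional independence testing and the generalised covariance measure, *Annals of Statistics* 48, 1514–1538.

Stone, C. J. (1977), Consistent nonparametric regression, *Annals of Statistics* 5, 595–620.

Stone, C. J. (1980), Optimal rates of convergence for nonparametric estimators, *Annals of Statistics* 8, 1348–1360.

Sutherland, D. J. (2026), Conditional independence is not (quite) pointwise testable, arXiv:2609.24221.
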